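# PROJECTION MEDIANS: LARGE SAMPLE THEORY WITHOUT SYMMETRY AND EXACT BREAKDOWN POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo's limit theorems for the projection median require all projections of the underlying distribution to share a common center. This requirement is removed here, for projection medians based on smooth M-functionals or on the median and MAD, under standard nondegeneracy conditions. If the projected location and scale are twice continuously differentiable in the direction, the sample projection median has error $o_P(n^{-1/4})$. In dimension $d\ge3$ this is optimal: no estimator attains a prescribed rate $o(n^{-1/4})$ at all such distributions. In the plane, a limiting distribution at rate $\sqrt n$ is obtained whenever the projections have no common center. For smooth M-functionals and finite second moments, one is also obtained under axial symmetry, and in every dimension the estimator is $\sqrt n$ asymptotically normal on an open dense set of distributions.

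The finite sample breakdown point of the projection median based on the median and $\mathrm{MAD}_k$, $1\le k\le d-1$, is determined for every sample in general position of size $n\ge2d+1-k$. Zuo's formula, previously stated for $n\ge2(d-1)^2+k+1$, holds in this range outside an explicit null set of samples. On that set it is too large by $1/n$.

*AMS subject classifications.* Primary 62H12, 62G20; secondary 62F35.

*Key words and phrases.* Projection depth, multivariate median, asymmetry, optimal rate, asymptotic normality, breakdown point.

## 1. Introduction.

The projection median minimizes the outlyingness of Stahel (1981) and Donoho (1982). It was studied by Tyler (1994), and by Zuo (2003) as the deepest point of a projection depth function. Its bias and influence were analyzed by Adrover and Yohai (2002) and Zuo, Cui and Young (2004). Depersin and Lecué (2021) gave deviation bounds for it as an estimator of a mean or a center. For the limit theory of the halfspace median, see Bai and He (1999) and Massé (2002).

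Zuo (2003, Theorems 3.1–3.3) proved $\sqrt n$ consistency and found the limiting distribution, which is in general not normal. Both results assume *$\mu$-symmetry*: there is a point $\theta$ such that each projection $u'X$ has location $u'\theta$. For a robust location measure this imposes one constraint for every direction. Under symmetry all directions are equally outlying at $\theta$, and the outlyingness grows linearly away from $\theta$. Without symmetry only a few directions may matter, and the growth can be quadratic.

We show that the behavior of the estimator then changes in two ways. For $d\ge3$, $\sqrt n$ consistency can fail, and the best rate valid at all sufficiently smooth distributions is exactly $o_P(n^{-1/4})$. On the other hand, for smooth M-functionals, a normal limit at rate $\sqrt n$ holds on an open dense set of distributions with finite second moments. We also extend and correct the breakdown formula of Zuo (2003, Theorem 3.4).

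The local arguments use ideas from the perturbation theory of optimization problems: duality for the optimal value, square root stability under quadratic growth, and reduction to finitely many constraints. See Bonnans and Shapiro (2000) and, for sample minimax values, Shapiro (2008). The lower bound and the density statement need a further ingredient, a construction of distributions whose projected location and scale are prescribed exactly in all directions.

Section 2 gives the definitions, describes the directions that determine the median and presents this construction. Section 3 treats rates, limiting distributions and the breakdown point. Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2. Projection medians and contact directions.

### 2.1. *Definitions and conditions.*

Let $X$ have distribution $F$ in $\mathbb R^d$, $d\ge2$, and let $S$ be the unit sphere. Primes denote transposes and dots denote derivatives. For $\Psi=(\psi,\chi)'$, with $\psi$ odd and $\chi$ even, put
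$$\Lambda(u,m,s)=E\,\Psi\big((u'X-m)/s\big),\qquad s>0.$$
The location and scale $\eta(u)=(\mu(u),\sigma(u))'$ of $u'X$ solve $\Lambda(u,m,s)=0$. We consider two kinds of pairs $(\mu,\sigma)$.

- A *smooth pair* has $\Psi\in C^2$, with $\Psi(z)$, $(1+|z|)\dot\Psi(z)$ and $\ddot\Psi(z)$ bounded and $\ddot\Psi$ integrable. Moreover $\dot\psi>0$, $\dot\chi/\dot\psi$ is strictly increasing, and $\chi(0)<0<\chi(\infty)$. An example, taken from Remark 3.2 of Zuo (2003), is $\psi=\arctan$ and $\chi=\psi^2-\beta$ with $0<\beta<\pi^2/4$. Here $F$ is called *admissible* if the equation has a solution for each $u\in S$.
- The pair (Med, MAD) has $\psi(z)=\operatorname{sign}z$ and $\chi(z)=\operatorname{sign}(|z|-1)$. Here $F$ is called *admissible* if each $u'X$ has a density $f_u(t)$, jointly continuous in $(u,t)$, which is positive at $\mu(u)$ and at one or both of $\mu(u)\pm\sigma(u)$.

The function $\mu$ is odd and $\sigma$ is even. Functions on $S$, such as $\mu$ and $\sigma$, are extended to $\mathbb R^d\setminus\{0\}$ by positive homogeneity of degree one. Gradients and Hessians refer to this extension. The outlyingness of $x$ is
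$$O(x)=\sup_{u\in S}\frac{|u'x-\mu(u)|}{\sigma(u)}=\sup_{u\in S}\frac{u'x-\mu(u)}{\sigma(u)}.\tag{2.1}$$
The *projection median* $PM(F)$ minimizes $O$, or equivalently maximizes the projection depth $1/(1+O)$.

The versions based on an i.i.d. sample of size $n$ are $\Lambda_n$, $\eta_n=(\mu_n,\sigma_n)'$ and $O_n$. For (Med, MAD) we use the usual sample median and MAD. The estimator $PM_n$ is any measurable choice of a minimizer of $O_n$, defined arbitrarily if none exists.

Let $\mathcal P_2$ be the set of distributions with finite second moments. It carries the Wasserstein topology, that is, weak convergence together with convergence of $E\|X\|^2$. For a smooth pair, $\mathcal P$ denotes the set of admissible members of $\mathcal P_2$. The following facts are obtained by standard methods; compare Huber (1981, Section 6.4) and Zuo, Cui and He (2004).

**THEOREM 2.1.** (i) *If $F$ is admissible, then $\eta$ is unique and continuous, and the matrix $J(u)=\partial\Lambda/\partial(m,s)$ at $(u,\eta(u))$ is invertible. Uniformly on $S$,*
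$$\eta_n(u)-\eta(u)=-J(u)^{-1}\Lambda_n(u,\eta(u))+o_P(n^{-1/2}),$$
*and $\sqrt n(\eta_n-\eta)$ converges in distribution in $C(S)^2$ to a centered Gaussian process.*

(ii) *For a smooth pair, every $F$ that gives no mass to hyperplanes is admissible. The set $\mathcal P$ is open in $\mathcal P_2$, and $F\mapsto\eta$ maps $\mathcal P$ continuously into $C^2(S)^2$. For $F\in\mathcal P$, the convergence in* (i) *holds in $C^1(S)^2$.*

### 2.2. *Contact directions.*

Call a subset of $S$ *balanced* if its convex hull contains $0$. A minimal balanced set is a *circuit*. By Carathéodory's theorem, a circuit consists of $p\le d+1$ affinely independent points $a_1,\dots,a_p$. They span a subspace of dimension $p-1$, and up to a factor their only linear relation is $\sum w_ia_i=0$ with all $w_i>0$.

For $\theta\in\mathbb R^d$ and $\lambda\in\mathbb R$ put
$$g(u)=\mu(u)+\lambda\sigma(u)-u'\theta,\qquad A=\{u\in S:g(u)=0\}.$$
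Then
$$g(u)+g(-u)=2\lambda\sigma(u).\tag{2.2}$$

**THEOREM 2.2.** *Let $\mu$ be odd and $\sigma$ be even and positive, both continuous on $S$.*

(i) *The point $\theta$ minimizes $O$, with minimum value $\lambda$, if and only if $g\ge0$ and $A$ is balanced.*

(ii) *For such $\theta$ and $\lambda$, $\mu$-symmetry is equivalent to $\lambda=0$, and then $A=S$. Otherwise $A$ contains no antipodal pair.*

(iii) *The minimizer is unique if $\eta$ is differentiable, or if some circuit in $A$ spans $\mathbb R^d$.*

From now on $\theta$ is a minimizer and $\lambda=O(\theta)$, unless stated otherwise. We call $A$ the *contact set*. Uniqueness of the projection median is also studied in Zuo (2013).

### 2.3. *Distributions with prescribed projections.*

A *$t$-mixture* is a finite mixture of translated and rescaled copies of the spherical $t$ distribution with three degrees of freedom. The $t$-mixtures are admissible for both kinds of pairs, and they are dense in $\mathcal P_2$. Write $\|\cdot\|_*$ for the norm of $C^{d+3}(S)$.

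**THEOREM 2.3.** *Fix a pair of either kind and a $t$-mixture $F_0$, with density $f_0$, location $\mu_0$ and scale $\sigma_0$. There are $\delta_0,C>0$ with the following property. Let $\mathcal M$ be the set of odd $M\in C^\infty(S)$ with $\|M\|_*<\delta_0$. For each $M\in\mathcal M$ there is an admissible $F_M\in\mathcal P_2$, equal to $F_0$ when $M=0$, with location $\mu_0+M$ and scale $\sigma_0$. Its density $f_M$ is $C^\infty$, and*
$$f_M\ge f_0/2,\qquad |f_M-f_{\tilde M}|\le C\|M-\tilde M\|_*\,f_0\quad(M,\tilde M\in\mathcal M).\tag{2.3}$$

For a function $\phi$ on $S$, let $\phi^\circ(u)=\phi(u)-\phi(-u)$.

**EXAMPLE 2.1.** Let $F_0$ be a spherical $t$ distribution as above, scaled so that $\mu_0=0$ and $\sigma_0=1$ on $S$. Let $B\subset S$ consist of the $p$ vertices of a regular simplex centered at $0$, where $3\le p\le d+1$. Take smooth functions $\beta,q:S\to[0,1]$, with $\beta=1$ near $B$, $\beta=0$ near $-B$, and $q=0$ on $B$. For small $\lambda>0$, the function $M=-\lambda\{\beta(1-q)\}^\circ$ belongs to $\mathcal M$, and
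$$M+\lambda\ge\lambda q\ \text{ on }S,\qquad\text{with equality near }B.$$
By Theorem 2.2, $PM(F_M)=0$ and $g=M+\lambda$ on $S$. Thus the shape of $g$ near $B$ can be chosen freely.

## 3. Behavior of sample projection medians.

In Sections 3.1 and 3.2 the pair may be of either kind unless one is specified.

### 3.1. *The optimal rate of convergence.*

**THEOREM 3.1.** *If $F$ is admissible and $\eta\in C^2(S)^2$, then $PM(F)$ is unique and*
$$PM_n-PM(F)=o_P(n^{-1/4}).$$

**REMARK 3.1.** Nothing is assumed about the contact set. For a smooth pair, the theorem covers every $F\in\mathcal P_2$ that gives no mass to hyperplanes. For (Med, MAD), the implicit function theorem shows that it covers every admissible $F$ for which $P(u'X\le t)$ is $C^2$ in $(u,t)$.

The rate in Theorem 3.1 cannot be improved, either by assuming more derivatives or by using another estimator.

**THEOREM 3.2.** *Let $d\ge3$. Let $T_n$ be any sequence of estimators, possibly randomized, and let $0<r_n=o(n^{-1/4})$. There is an admissible $F\in\mathcal P_2$, with a positive $C^\infty$ density and $\eta\in C^\infty(S)^2$, such that*
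$$P_F\big(\|T_n-PM(F)\|>r_n\big)>1/3\qquad\text{for infinitely many }n.$$

**REMARK 3.2.** (i) Applying the theorem with $(r_nn^{-1/4})^{1/2}$ in place of $r_n$ gives an $F$ at which the error is not $O_P(r_n)$. In particular, for $d\ge3$, symmetry cannot simply be deleted from Theorem 3.1(ii) of Zuo (2003).

(ii) For a privatized projection median, Ramsay and Spicker (2024, Theorem 3.2) state a deviation bound that is linear in the uniform error of $\mu_n$, without a symmetry condition. By the theorem above, a bound that yields the rate $n^{-1/2}$ needs some restriction on $F$ beyond smoothness when $d\ge3$.

### 3.2. *Limiting distributions.*

Define
$$\zeta(u,x)=-(1,\lambda)J(u)^{-1}\Psi\Big(\frac{u'x-\mu(u)}{\sigma(u)}\Big).$$
By Theorem 2.1, $\sqrt n\{\mu_n-\mu+\lambda(\sigma_n-\sigma)\}$ converges to a centered Gaussian process $Z$ with covariance $E\,\zeta(u,X)\zeta(v,X)$. For $z\in C(S)$ put
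$$\Phi_z(t)=\max_{a\in A}\frac{a't-z(a)}{\sigma(a)},\qquad t\in\mathbb R^d.$$

Call $F$ *axially symmetric* if some nonsingular affine image of it is invariant under all orthogonal maps that fix the first coordinate vector $e_1$. Examples are skew-normal distributions and mixtures of two elliptical distributions with proportional scatter matrices.

**THEOREM 3.3.** *Let $F$ be admissible. If $\Phi_Z$ has a unique minimizer almost surely, then $PM(F)$ is unique and*
$$\sqrt n\big(PM_n-PM(F)\big)\xrightarrow{d}\arg\min_t\Phi_Z(t).\tag{3.1}$$
*The hypothesis on $\Phi_Z$ holds in each of the following cases.*

(i) *Every circuit in $A$ spans $\mathbb R^d$. This is so whenever $d=2$ and $F$ is not $\mu$-symmetric.*

(ii) *The pair is smooth, $F\in\mathcal P$, and $F$ is $\mu$-symmetric or axially symmetric.*

**REMARK 3.3.** Under $\mu$-symmetry, $\lambda=0$, $A=S$ and $Z$ is odd, so (3.1) is the limit in Theorems 3.2 and 3.3 of Zuo (2003). Without symmetry, the sphere is replaced by the contact set, and the error of the scale estimator enters with weight $\lambda$. Case (i) needs neither moments nor differentiability in $u$.

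If $A$ does not span $\mathbb R^d$, then $\Phi_Z$ is constant along the orthogonal complement of $A$, and (3.1) does not apply. The next result allows this.

Fix a smooth pair. Call $F\in\mathcal P$ *regular* if $A=\{a_1,\dots,a_p\}$ is a circuit and each $H_i=\nabla^2g(a_i)$ has rank $d-1$. This rank is the largest possible, because $H_ia_i=0$. Normalize the weights of the circuit by $\sum w_i\sigma(a_i)=1$. Let $V$ be the span of $A$, let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $H_i^+$ be the Moore–Penrose inverse of $H_i$.

For $z\in C^1(S)$, put $s=-\sum w_iz(a_i)$ and let $Lz$ be the solution $t$ of
$$a_i't=z(a_i)+s\sigma(a_i),\qquad i=1,\dots,p,\tag{3.2}$$
$$\Pi\sum_{i=1}^pw_iH_i^+\{t-\nabla z(a_i)-s\nabla\sigma(a_i)\}=0.\tag{3.3}$$
The choice of $s$ makes (3.2) consistent, and (3.2) determines the component of $t$ in $V$. Each $H_i^+$ is positive definite on $V^\perp$, so (3.3) determines the other component. Hence $L$ is a well defined linear map. Put $\iota(x)=L\zeta(\cdot,x)$.

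**THEOREM 3.4.** *Let the pair be smooth.*

(i) *The regular distributions form an open dense subset of $\mathcal P_2$. Each value $p=3,\dots,d+1$ occurs on a nonempty open set.*

(ii) *If $F$ is regular, then*
$$\sqrt n\big(PM_n-PM(F)\big)\xrightarrow{d}N_d(0,\Sigma(F)),\qquad\Sigma(F)=E\,\iota(X)\iota(X)'.$$
*The map $\Sigma$ is continuous on the regular set, and $\Sigma(F)$ is nonsingular if $F$ has a density.*

(iii) *If $F$ is regular, then $\iota$ is the influence function of $PM$ at $F$. It is unbounded if $p\le d$.*

**REMARK 3.4.** (i) The empirical distribution $\hat F_n$ converges to $F$ in $\mathcal P_2$ almost surely. At a regular $F$ with a density, $\Sigma(\hat F_n)$ therefore gives asymptotically valid confidence ellipsoids.

(ii) For $d\ge3$ the influence function is unbounded on a nonempty open set of distributions, although $\psi$ and $\chi$ are bounded. The cause is the gradient in (3.3), which records the movement of the contact directions.

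### 3.3. *Finite sample breakdown point.*

Let $X^n=\{X_1,\dots,X_n\}$ be in general position, so that no hyperplane contains $d+1$ of its points. The replacement breakdown point $RBP(T,X^n)$ is the least fraction $m/n$ such that replacing $m$ points can make $\|T\|$ arbitrarily large [Donoho and Huber (1983)]. Put
$$h=\lfloor(n+k+1)/2\rfloor.$$
As in Zuo (2003), $\mathrm{MAD}_k$ is the average of the $\lfloor(n+k)/2\rfloor$th and the $h$th smallest absolute deviations from the median. The estimator $PM_n^k$ minimizes the sample version of the first supremum in (2.1) for $(\mathrm{Med},\mathrm{MAD}_k)$, with $0/0=0$. Any choice of minimizer is allowed.

A *parallel family* is a set of hyperplanes, each through $d$ sample points, that are all parallel to one line and have no common point. Call $X^n$ *exceptional* if it has a parallel family that uses at most $n-h+d$ sample points.

**THEOREM 3.5.** *Let $d\ge2$, $1\le k\le d-1$ and $n\ge2d+1-k$, and let $X^n$ be in general position. Then*
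$$RBP(PM_n^k,X^n)=\begin{cases}\lfloor(n-2d+k+3)/2\rfloor/n,&X^n\text{ not exceptional},\\[2pt]\lfloor(n-2d+k+1)/2\rfloor/n,&X^n\text{ exceptional}.\end{cases}$$
*The exceptional samples form a Lebesgue null set.*

**REMARK 3.5.** (i) For $k=d-1$, the value $\lfloor(n-d+2)/2\rfloor/n$ is thus attained at almost every sample of size $n\ge d+2$. Theorem 3.4 of Zuo (2003) requires $n\ge2(d-1)^2+d$. For $d=10$ the two thresholds are 12 and 172.

(ii) That theorem states the first value for all samples in general position, so it needs a correction. For example, if $d=2$ and $n\ge5$, every such sample containing the vertices of a trapezoid is exceptional. The original proof uses the intersection point of two lines through sample points, which does not exist for parallel lines. The attraction of the projection median to nearly exact fits was observed by Rousseeuw (2005).

## 4. Concluding remarks.

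The large sample behavior of a projection median is governed by its contact set. Symmetry is the extreme case in which this set is the whole sphere. For smooth pairs and finite second moments, it is generically a single circuit, and the limit is then normal. The slow rates of Theorem 3.2 come from limits of distributions with many competing circuits in one plane.

Two questions are not settled here. For (Med, MAD) in dimension $d\ge3$, the optimal universal rate has been found, but a limiting distribution has been obtained only under the hypothesis of Theorem 3.3. The proof of Theorem 3.4 does not apply to that pair, because it uses derivatives of $Z$. Also, the second moment condition in Theorem 3.4 is sufficient, but we do not claim that it is necessary.

## APPENDIX: PROOFS AND AUXILIARY LEMMAS

**PROOF OF THEOREM 2.1.** *Existence and uniqueness.* Take a smooth pair, and write $Y=u'X$, $b=1/s$ and $c=m/s$. A degenerate $Y$ admits no solution, since $\chi(0)<0$. For nondegenerate $Y$, the Jacobian determinant of $(b,c)\mapsto E\Psi(bY-c)$ is
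$$D=(E\dot\psi)^2\operatorname{Cov}^*(\dot\chi/\dot\psi,Y)>0.$$
Here the functions are evaluated at $bY-c$, and the covariance refers to the law of $Y$ reweighted by $\dot\psi$.

For each $b>0$, the equation $E\psi(bY-c)=0$ has one root $c(b)$. The function $E\chi(bY-c(b))$ has derivative $D/E\dot\psi>0$. So the solution is unique and $J$ is invertible. The same function tends to $\chi(0)<0$ as $b\to0$. If $Y$ has no atoms, it tends to $\chi(\infty)>0$ as $b\to\infty$, and a solution exists.

For (Med, MAD), admissibility gives uniqueness. The matrix $J$ is triangular, with diagonal entries $-2f_u(\mu)$ and $-2\{f_u(\mu+\sigma)+f_u(\mu-\sigma)\}$.

For both kinds of pairs, $\Lambda$ and $\partial\Lambda/\partial(m,s)$ are jointly continuous. The implicit function theorem shows that $\eta$ is continuous.

*Dependence on $F$.* For a smooth pair, $\Lambda$ and $\partial\Lambda/\partial(m,s)$ have bounded continuous integrands. They therefore converge locally uniformly when $F_j\to F$ weakly. If $F$ is admissible, the inverse function theorem and compactness of $S$ show that $F_j$ is eventually admissible, and that its location and scale converge uniformly to $\eta$.

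The derivatives of the integrand of $\Lambda$ up to order two are continuous and, locally in $(u,m,s)$, bounded by a multiple of $1+\|x\|^2$. So $\Lambda$ is $C^2$ for $F\in\mathcal P_2$, and convergence in $\mathcal P_2$ gives local $C^2$ convergence of $\Lambda$. Implicit differentiation transfers both statements to $\eta$.

*The expansion.* For both kinds of pairs, $\eta_n\to\eta$ uniformly almost surely. For smooth pairs this follows from the preceding step. For (Med, MAD) it follows from monotonicity, admissibility and the Glivenko–Cantelli theorem for halfspaces.

Also $\Lambda_n(u,\eta_n(u))=O(1/n)$ uniformly. It vanishes for smooth pairs, and for (Med, MAD) almost surely no hyperplane contains more than $d$ observations.

Each component of $\Psi$ is a difference of bounded monotone functions. The compositions of a fixed monotone function with all affine functions form a VC-subgraph class, and this remains true after multiplication by a fixed function. Such classes are Donsker when their envelope is square integrable [van der Vaart and Wellner (1996), Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.5.2]. The integrands of $\Lambda$ depend continuously on $(u,m,s)$ in $L^2(F)$. Asymptotic equicontinuity now gives, uniformly in $u$,
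$$\{J(u)+o_P(1)\}\{\eta_n(u)-\eta(u)\}=-\Lambda_n(u,\eta(u))+o_P(n^{-1/2}).$$
This proves (i).

*Convergence in $C^1$.* Let $F\in\mathcal P$ and $z=(u'x-m)/s$. The first derivatives of $\Psi(z)$ in $(u,m,s)$ are linear combinations of $\dot\Psi(z)$ and $x_j\dot\Psi(z)$, with coefficients continuous in $(u,m,s)$. Since $\dot\Psi$ has bounded variation, the same Donsker results apply. Hence $\sqrt n(\Lambda_n-\Lambda)$ converges in distribution in $C^1$ on a compact neighborhood of the graph of $\eta$ over $S$.

Pass to an almost sure representation. Then $\sqrt n(\eta_n-\eta)$ converges uniformly. Since $\Lambda$ is $C^2$, so does $\sqrt n\{\nabla\Lambda_n(u,\eta_n(u))-\nabla\Lambda(u,\eta(u))\}$. The identity $\partial_u\eta_n=-(\partial_{(m,s)}\Lambda_n)^{-1}\partial_u\Lambda_n$ then gives uniform convergence of $\sqrt n(\partial_u\eta_n-\partial_u\eta)$. □

**PROOF OF THEOREM 2.2.** We have $O(\theta)=\lambda$ exactly when $g\ge0$ and $A\ne\varnothing$. If $A$ is not balanced, some $e$ has $a'e>0$ on $A$, and then $O(\theta-\delta e)<\lambda$ for small $\delta>0$. If $A$ is balanced, then for every $x$ some $a\in A$ has $a'(x-\theta)\ge0$, so $O(x)\ge\lambda$. This proves (i). Part (ii) follows from (2.1) and (2.2).

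If $\theta+e$ is also a minimizer, then $\tilde g=g-u'e\ge0$. For a circuit in $A$ we have $\sum w_i\tilde g(a_i)=0$. Hence $\tilde g(a_i)=0$ and $a_i'e=0$ for all $i$. If the circuit spans $\mathbb R^d$, then $e=0$. If $\eta$ is differentiable, both $g$ and $\tilde g$ have zero gradient at $a_1$, and again $e=0$. □

We shall use the following observation without further comment. If location and scale functions converge uniformly to $\eta$, their outlyingness functions converge locally uniformly and are uniformly coercive. So their minimum values converge to $\lambda$, and their minimizers converge to $\theta$ when $\theta$ is unique.

**PROOF OF THEOREM 2.3.** We use the Fourier slice identity for the Radon transform [see Helgason (1999)], with the convention $\hat\kappa(r)=\int e^{irt}\kappa(t)\,dt$.

Let $\Lambda_0$ correspond to $F_0$, and let $f_{0,u}$ be its projected densities. Then
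$$\Lambda_0(u,m,s)=\int\Psi(z)\,s f_{0,u}(m+sz)\,dz.$$
The $l$th derivative of the univariate $t$ density with three degrees of freedom is $O(|z|^{-4-l})$. Hence $\Lambda_0$ is $C^\infty$, and so are $\mu_0$ and $\sigma_0$.

The functions $\psi$ and $\chi$ are bounded and not almost everywhere constant, so they are not polynomials. Their distributional Fourier transforms are therefore not supported at $0$. Taking real or imaginary parts, and then odd or even parts, we obtain real Schwartz functions $\kappa_1$ (odd) and $\kappa_2$ (even) with
$$\hat\kappa_j\in C_c^\infty(\mathbb R\setminus\{0\}),\qquad\int\psi\kappa_1=\int\chi\kappa_2=1.$$
By parity, $\int\psi\kappa_2=\int\chi\kappa_1=0$.

Put $m=\mu_0+M$ and $(\alpha_1(u),\alpha_2(u))'=\Lambda_0(u,m(u),\sigma_0(u))$. Then $\alpha_1$ is odd and $\alpha_2$ is even. Define
$$\hat b_M(ru)=-e^{irm(u)}\sum_{j=1}^2\alpha_j(u)\hat\kappa_j(r\sigma_0(u)),\qquad r\in\mathbb R,\ u\in S.$$
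The right side is unchanged under $(r,u)\mapsto(-r,-u)$ and is conjugated under $r\mapsto-r$. It vanishes unless $|r|$ lies in a fixed compact subset of $(0,\infty)$. It is therefore the Fourier transform of a real Schwartz function $b_M$ on $\mathbb R^d$ with integral zero. Note that $b_0=0$.

The right side is a fixed smooth function of $(r,u,M(u))$. So $M\mapsto\hat b_M$ is Lipschitz from $\{\|M\|_*\le1\}$ to $C^{d+3}(\mathbb R^d)$. Fourier inversion and integration by parts give
$$|b_M(x)-b_{\tilde M}(x)|\le C_1\|M-\tilde M\|_*(1+\|x\|)^{-d-3}\le C\|M-\tilde M\|_*f_0(x).$$
For small $\delta_0$, it follows that $f_M=f_0+b_M$ is a density satisfying (2.3), with finite second moments.

By the slice identity, the projection of $b_M$ on $u$ is
$$-\sum_{j=1}^2\frac{\alpha_j(u)}{\sigma_0(u)}\,\kappa_j\Big(\frac{t-m(u)}{\sigma_0(u)}\Big).$$
Its integral against $\Psi((t-m(u))/\sigma_0(u))$ is $-(\alpha_1(u),\alpha_2(u))'$. Hence $(m,\sigma_0)$ solves the defining equations for $F_M$. The projected densities of $F_M$ are positive and jointly continuous. So $F_M$ is admissible, and the solution is unique. □

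By Theorem 2.1 and almost sure representation, the convergence claims in Theorems 3.1, 3.3 and 3.4 reduce to statements about deterministic sequences. We therefore let $\varepsilon=\varepsilon_n\to0$, with $\varepsilon=n^{-1/2}$ in the statistical application, and assume that $(\eta_n-\eta)/\varepsilon$ converges uniformly. Then
$$z_n=\{\mu_n-\mu+\lambda(\sigma_n-\sigma)\}/\varepsilon$$
has a uniform limit $z$. Write an arbitrary minimizer of $O_n$ as $\theta+\varepsilon t_n$, and the minimum value as $\lambda+\varepsilon s_n$. By Theorem 2.2, the function
$$g_n(u)=g(u)+\varepsilon\{z_n(u)+s_n\sigma_n(u)-u't_n\}\tag{A.1}$$
is nonnegative and has a balanced zero set. Let $W$ be the set of nonnegative measures $w$ on $A$ with $\int a\,dw=0$ and $\int\sigma\,dw=1$.

**LEMMA A.1.** *We have $s_n\to s$, where*
$$s=\inf_t\Phi_z(t)=\max_{w\in W}\Big(-\int z\,dw\Big).$$

**PROOF.** The value $\Phi_z(t)$ is the maximum of $\int(a't-z)\,dw$ over the compact convex set of nonnegative measures on $A$ with $\int\sigma\,dw=1$. The minimax theorem gives the equality of the two expressions.

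For fixed $t$,
$$s_n\le\frac{O_n(\theta+\varepsilon t)-\lambda}{\varepsilon}=\max_{u\in S}\frac{u't-z_n(u)-g(u)/\varepsilon}{\sigma_n(u)}.$$
Comparison with a point of $A$ shows that $g=O(\varepsilon)$ at the maximizers, so they approach $A$. Hence $\limsup s_n\le\Phi_z(t)$.

Conversely, integrating (A.1) against $w\in W$ gives $\int z_n\,dw+s_n\int\sigma_n\,dw\ge0$. Hence $\liminf s_n\ge-\int z\,dw$. □

**PROOF OF THEOREM 3.1.** Uniqueness follows from Theorem 2.2. Both $g$ and $\nabla g$ vanish on $A$. So there is $K$ such that $g(a+v)\le K\|v\|^2$ for $a\in A$ and $\|v\|\le1/2$.

Write $\varepsilon t_n=\Delta_ne_n$ with $\Delta_n\ge0$ and $e_n\in S$. Let $w$ attain the maximum in Lemma A.1. Fix $\gamma>0$ and put $\rho=\gamma\sqrt\varepsilon$. Integrating $g_n(a+\rho e_n)\ge0$ against $w$ gives
$$\rho\Delta_nw(A)\le K\rho^2w(A)+\varepsilon\int(z_n+s_n\sigma_n)(a+\rho e_n)\,w(da).$$
The last integral tends to $\int z\,dw+s=0$. Thus $\limsup\Delta_n/\sqrt\varepsilon\le K\gamma$. Since $\gamma$ is arbitrary, $\Delta_n=o(\sqrt\varepsilon)$. □

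**PROOF OF THEOREM 3.2.** We combine Le Cam's two-point method with a Baire category argument. Take $F_0$ as in Example 2.1, so that $F_M$ has location $M$ and scale $1$ on $S$. The median $\theta(M)=PM(F_M)$ is unique and continuous in $M$.

For a nonempty open arc $I$ of the unit circle in the $(e_1,e_2)$-plane, let $I^*$ be the union of $I$ and its rotations by $2\pi/3$ and $4\pi/3$. This set is balanced. Call $M\in\mathcal M$ *flat* if there are $\theta$, $\lambda>0$, $c>0$ and $I$ such that
$$g(u)=M(u)+\lambda-u'\theta\ge cu_3^2\ \text{ on }S,\qquad g=0\ \text{ on }I^*.$$
In that case $\theta=\theta(M)$ by Theorem 2.2. Example 2.1, with $B$ an equilateral triangle in this plane and $q=u_3^2$, shows that flat functions exist.

*Step 1: splitting a flat function.* Let $M$ be flat. Choose subarcs $I_0,I_1$ of $I$ such that $I_0^*$ and $I_1^*$ have disjoint closures. Choose a smooth $\beta:S\to[0,1]$, supported in $\{g<\lambda\}$, with $\beta=0$ on $I_0^*$ and $\beta=1$ on $I_1^*$. For small $\tau>0$ put $\omega=\tau^2/(2c)$ and
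$$M^\pm=M+\{\beta(\tau u_3\pm\omega)\}^\circ,$$
$$g^+=M^++\lambda-u'\theta,\qquad g^-=M^-+(\lambda+\omega)-u'(\theta+\tau e_3).$$
Outside $-\operatorname{supp}\beta$ we have
$$g^+=g+\beta(\omega+\tau u_3),\qquad g^-=g+(1-\beta)(\omega-\tau u_3).$$
Since $\omega\pm\tau u_3\ge-cu_3^2/2\ge-g/2$, it follows that $g^\pm\ge g/2$ there. On $-\operatorname{supp}\beta$ we have $g>\lambda$ by (2.2), while $g^\pm-g=O(\tau)$. So $g^\pm\ge g/2$ on all of $S$ for small $\tau$.

Moreover $g^+=0$ on $I_0^*$ and $g^-=0$ on $I_1^*$. Thus $M^\pm$ are flat, they tend to $M$ in $C^\infty$ as $\tau\to0$, and
$$\|\theta(M^+)-\theta(M^-)\|=\tau,\qquad\|M^+-M^-\|_*=O(\tau^2).\tag{A.2}$$

*Step 2: testing.* Define
$$U_n=\big\{M\in\mathcal M:P_{F_M}(\|T_n-\theta(M)\|>r_n)>1/3\big\}.$$
This set is open, by (2.3) and the continuity of $\theta(M)$.

Apply Step 1 with $\tau=3r_n$. By (2.3) and (A.2), the squared Hellinger distance between $F_{M^+}$ and $F_{M^-}$ is $O(r_n^4)=o(1/n)$. The total variation distance between their $n$-fold products therefore tends to zero. The two events $\{\|T_n-\theta(M^\pm)\|\le r_n\}$ are disjoint, so one of them has probability at most $1/2+o(1)$ under its own distribution. Hence $M^+$ or $M^-$ lies in $U_n$ for all large $n$.

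*Step 3: a single distribution.* In the $C^\infty$ topology, $\mathcal M$ is an open subset of a Fréchet space. The closure $\mathcal K$ in $\mathcal M$ of the flat functions is therefore a nonempty Baire space. By Steps 1 and 2, $\mathcal K\cap\bigcup_{n\ge N}U_n$ is open and dense in $\mathcal K$ for every $N$. Some $M$ belongs to all of these sets, and $F=F_M$ has the stated properties. □

**PROOF OF THEOREM 3.3.** Suppose that $\Phi_z$ has a unique minimizer. If $a'e\le0$ on $A$, then $\Phi_z(t+e)\le\Phi_z(t)$ for all $t$, and so $e=0$. By compactness,
$$\max_{a\in A}a't\ge c\|t\|\quad\text{for all }t\text{ and some }c>0.\tag{A.3}$$
This makes $\theta$ the only minimizer of $O$. By (A.1), $a't_n\le z_n(a)+s_n\sigma_n(a)$ on $A$. By (A.3) and Lemma A.1, the sequence $t_n$ is bounded, and each limit point satisfies $\Phi_z(t)\le s$. Hence $t_n\to\arg\min\Phi_z$, which proves (3.1).

*Case* (i). If $a'e\le0$ on $A$, then $e$ is orthogonal to every circuit in $A$, so $e=0$. Thus (A.3) holds and $\Phi_z$ has a minimizer.

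Let $w$ be optimal in Lemma A.1. Its support is balanced, so it contains a circuit $B$. For any minimizer $t$, the function $z+s\sigma-u't$ is nonnegative on $A$ and has $w$-integral zero. It therefore vanishes on $B$. The difference of two minimizers is thus orthogonal to $B$, and so is zero.

If $d=2$ and $F$ is not $\mu$-symmetric, no circuit in $A$ is an antipodal pair. Every circuit then spans the plane.

*Case* (ii). Now $z$ and $\sigma$ are $C^1$. Say that $e$ is *normal to $B$* if, for each $a\in B$, it is orthogonal to $a$ and to the velocity at $a$ of every smooth curve in $A$ passing through $a$.

A differentiable function with an extremum on $A$ at $a$ is stationary along such curves. So in the two arguments of case (i), both the vector $e$ and the difference of two minimizers are normal to a circuit. It suffices to show that only $0$ has this property. This is clear when $A=S$.

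There remains the axially symmetric case with $\lambda>0$, and by case (i) we may take $d\ge3$. By affine equivariance, assume that $F$ is invariant under the orthogonal maps fixing $e_1$. Since $\theta$ is unique, $A$ is invariant too. It contains no antipodal pair, so it does not meet the equator $e_1^\perp$.

Let $e\ne0$ be normal to a circuit $B\subset A$. Then $e$ is not parallel to $e_1$, since $B$ is not in the equator. If $a\in B$ and $a\ne\pm e_1$, the orbit of $a$ has tangent space $\{e_1,a\}^\perp$. Hence $e\in\operatorname{span}(e_1,a)$, and so $a\in\operatorname{span}(e_1,e)$. The last relation also holds for $a=\pm e_1$. Thus $B$ lies in the line $\operatorname{span}(e_1,e)\cap e^\perp$ and is an antipodal pair, a contradiction. □

**PROOF OF THEOREM 3.4.** *Openness.* Let $F$ be regular and $F_j\to F$ in $\mathcal P_2$. By Theorem 2.1, the corresponding functions $g_j$ are eventually defined and converge to $g$ in $C^2(S)$. Their zero sets eventually lie in small disjoint caps around $a_1,\dots,a_p$.

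On a fixed small ball in $a_i^\perp$, the function $v\mapsto g_j(a_i+v)$ eventually has a positive definite Hessian. By homogeneity, each cap contains at most one zero of $g_j$, and the Hessian there has rank $d-1$. No proper subset of $A$ is balanced, and this persists when its points move slightly. Since the zero set of $g_j$ is balanced, it has exactly one point in each cap and is a circuit. So $F_j$ is regular, with the same $p$.

*Density.* It suffices to approximate a $t$-mixture $F_0$. Choose an arbitrarily small $M\in\mathcal M$ such that $\mu_0+M$ is not linear. Either $0$ or a small multiple of $u_1^3$ will do. Let $\theta,\lambda,g,A$ refer to $F_M$, so that $\lambda>0$.

Choose a circuit $B\subset A$ and a smooth $\beta:S\to[0,1]$ that equals $1$ near $A$ and is supported in $\{g<\lambda\sigma\}$. Put
$$\phi(u)=\beta(u)\prod_{a\in B}(1-a'u).$$
By (2.2), $g>\lambda\sigma$ on $-\operatorname{supp}\beta$. For small $\delta>0$, the function $g+\delta\phi^\circ$ is therefore nonnegative and vanishes exactly on $B$. Its Hessian at $a\in B$ exceeds $\nabla^2g(a)$ by a positive multiple of $I-aa'$. By Theorems 2.2 and 2.3, $F_{M+\delta\phi^\circ}$ is regular. By (2.3), it can be made arbitrarily close to $F_0$ in $\mathcal P_2$.

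Each $p=3,\dots,d+1$ occurs in Example 2.1 with $q=2^{-p}\prod_{a\in B}(1-a'u)$. This proves (i).

*The limit.* Assume that $(\eta_n-\eta)/\varepsilon$ converges in $C^1(S)^2$. We show that $t_n\to Lz$.

The set $W$ consists of the single measure $w=\sum w_i\delta_{a_i}$, so $s_n\to s=-\sum w_iz(a_i)$. The numbers $z_n(a_i)+s_n\sigma_n(a_i)-a_i't_n$ are nonnegative, and their weighted sum tends to zero. Hence each tends to zero. So the component of $t_n$ in $V$ converges to the one given by (3.2).

Choose a finitely supported nonnegative measure $\nu_n$ on the zero set of $g_n$ in $S$, with $\int u\,d\nu_n=0$ and $\int\sigma\,d\nu_n=1$. Since $g_n\to g$ uniformly, the supports approach $A$. All weak limits lie in $W$, so $\nu_n\to w$.

Let $u$ be a support point near $a_i$, and put $y_i=\nabla z(a_i)+s\nabla\sigma(a_i)$. Since $\nabla g_n(u)=0$, (A.1) gives
$$\nabla g(u)=\varepsilon\{t_n-y_i+o(1)\}.$$
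Put $b=(u'a_i)a_i$. Then $\nabla g(b)=0$, so $\nabla g(u)=\{H_i+o(1)\}(u-b)$. Since $u-b\perp a_i$ and $H_i$ is invertible on $a_i^\perp$,
$$u-b=\varepsilon\{H_i^+(t_n-y_i)+o(1+\|t_n\|)\},$$
uniformly over the support. Apply $\Pi$, note that $\Pi b=0$, and integrate against $\nu_n$. This gives
$$\Pi\sum_iw_iH_i^+(t_n-y_i)=o(1+\|t_n\|).$$
The matrix $\sum w_iH_i^+$ is positive definite on $V^\perp$. Hence $\Pi t_n$ is bounded, and $t_n\to Lz$.

The limit in (ii) is thus the centered Gaussian vector $LZ$. The function $\zeta$ is $C^1$ in $u$, with $\|\nabla_u\zeta\|\le C(1+\|x\|)$ near $S$, so its difference quotients converge in $L^2(F)$. The values and gradients of $Z$ therefore have the same covariances as those of $\zeta(\cdot,X)$. Hence $LZ$ has covariance matrix $\Sigma(F)$.

*The covariance matrix.* In the openness argument, the quantities $\lambda$, $a_i$, $w_i$, $H_i^+$ and $\Pi$ converge, because the ranks involved are constant. Also $\eta$ and $J$ converge in $C^1$. So $\iota$ converges locally uniformly, with a common bound $C(1+\|x\|)$. Convergence in $\mathcal P_2$ then gives $\Sigma(F_j)\to\Sigma(F)$.

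The first column of $J(u)$ is $-E\dot\Psi/\sigma(u)$, with $\dot\Psi$ evaluated at $(u'X-\mu(u))/\sigma(u)$. This gives $E\nabla_x\zeta(u,X)=u$. By (3.2) and (3.3), $L$ maps the linear function $u\mapsto u'v$ to $v$. The mixed derivatives of $\zeta$ are bounded by $C(1+\|x\|)$, so we may differentiate under the expectation to get
$$E\,\frac{\partial\iota}{\partial x}(X)=I.\tag{A.4}$$
Suppose that $F$ has a density and $e'\iota(X)=0$ almost surely. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. So (A.4) gives $e=0$, which completes (ii).

*The influence function.* Replace $\hat F_n$ by $(1-\varepsilon)F+\varepsilon\delta_x$. The last step in the proof of Theorem 2.1 gives the required $C^1$ convergence, now with $z=\zeta(\cdot,x)$. The argument for the limit then identifies $\iota(x)$ as the influence function.

If $p\le d$, choose $0\ne v\in V^\perp$. Along any line parallel to $v$, all $a_i'x$ are constant. So $\zeta(a_i,x)$ is constant and $\nabla_u\zeta(a_i,x)$ is affine on the line, and hence $\iota$ is affine on it. If $\iota$ were bounded, its derivative in direction $v$ would vanish everywhere, contrary to (A.4). □

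**PROOF OF THEOREM 3.5.** The two values in the theorem are $(h-d+1)/n$ and $(h-d)/n$. The assumptions give $h>n/2$, $h\ge d+1$ and $n-h+d\ge h$. Put $R=\max\|X_i\|$.

In this proof, $\mu$, $\sigma$ and $O$ refer to a sample with $m$ points replaced. Put $\rho_u(x)=|u'x-\mu(u)|/\sigma(u)$. The function $O=\sup_u\rho_u$ is convex, lower semicontinuous and coercive, so its infimum is attained.

For $u\in S$, let $I(u)$ be a set of $h$ observations whose projections have the smallest range, and let $\ell(u)$ be that range. Any interval containing $h$ projections contains their median. The $h$th smallest absolute deviation therefore lies between $\ell(u)/2$ and $\ell(u)$, and
$$\ell(u)/4\le\sigma(u)\le\ell(u).$$
This has two consequences.

(a) If $x$ is an affine combination of points of $I(u)$ with coefficients $\alpha_i$, then $\rho_u(x)\le4\sum|\alpha_i|$.

(b) If $I(u)$ contains $d+1$ original points, then $\sigma(u)\ge c_0$. By general position, $c_0>0$ can be chosen to depend only on $X^n$.

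If all replacements equal one point $y$, then each $I(u)$ contains $y$ or at least $d+1$ original points. So $O(y)<\infty$ in that case.

*Step 1: $h-d+1$ replacements suffice.* At least $d$ original points remain. Put all replacements at a point $y$ outside the hyperplane through $d$ of them. These $d$ points and $y$ form a simplex, and each of its $d$ facets through $y$ contains $h$ observations. The scale vanishes in the corresponding normal directions, so $O(x)=\infty$ for $x\ne y$. Thus $PM_n^k=y$, and $y$ can be arbitrarily far away.

*Step 2: fewer than $h-d$ replacements do not suffice.* If $m\le h-d$, at least $h$ original points remain. Then $|\mu|\le R$ and $\sigma\le2R$ on $S$, so
$$O(x)\ge(\|x\|-R)/(2R).$$
A bound on $\min O$ that is uniform over the replacements therefore excludes breakdown. If $m<h-d$, then (b) applies to every $u$, and $O(0)\le R/c_0$.

*Step 3: $h-d$ replacements in a nonexceptional sample.* For a set $D$ of $d$ retained points, write its hyperplane as $\{l_D=0\}$, where $l_D(x)=u_D'x-c_D$ and $u_D\in S$.

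If a family of these hyperplanes has no common point, its normals span $\mathbb R^d$, since the sample is not exceptional. There are finitely many families. So there is $\delta>0$, depending only on $X^n$, such that every such family with no common point satisfies
$$\max_D|l_D(y)|>\delta(1+\|y\|)\qquad\text{for all }y.$$

Now let $y$ be one of the replacements, and put $\mathcal D=\{D:|l_D(y)|\le\delta(1+\|y\|)\}$. The hyperplanes in $\mathcal D$ have a common point $x$. It can be chosen from a finite list depending only on $X^n$; take $x=0$ if $\mathcal D$ is empty.

We bound $\rho_u(x)$. Either (b) applies, or $I(u)$ consists of all the replacements and a set $D$ of $d$ original points. If $D\in\mathcal D$, then $x$ is an affine combination of the points of $D$ with bounded coefficients, and (a) applies.

If $D\notin\mathcal D$, take $X_j\in D$ and put $v=X_j+(y-X_j)/(1+\|y\|)$. This point lies in the convex hull of $I(u)$, with $\|v\|\le R+1$ and $|l_D(v)|\ge\delta$. By compactness, the simplices formed by $D$ and such points $v$ have widths bounded away from zero. So $\sigma(u)$ is bounded below.

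In all cases $\rho_u(x)$ is uniformly bounded, and there is no breakdown.

*Step 4: $h-d$ replacements in an exceptional sample.* Retain $n-h+d$ points, including all those used by a parallel family $\mathcal D$. Let $e\in S$ be parallel to its hyperplanes, and put all replacements at $y=Ne$.

For $D\in\mathcal D$, project on $u_D+c_De/N$. The $h$ observations consisting of $D$ and the replacements all project to $c_D+O(1/N)$. In this direction the median is thus $c_D+O(1/N)$ and the scale is $O(1/N)$.

Fix $K>0$. The function $\max_{D\in\mathcal D}|l_D(x)|$ is bounded away from zero on $\|x\|\le K$. Hence $O(x)\ge c_1N$ on this ball, for some $c_1>0$ and all large $N$.

Suppose that a minimizer $x$ lies in the ball. Put $\gamma=\min(1,c_0c_1)/2$ and $x^*=(1-\gamma)x+\gamma y$. If $I(u)$ contains $y$, then (a) and convexity give
$$\rho_u(x^*)\le(1-\gamma)O(x)+4\gamma.$$
Otherwise (b) gives $\rho_u(x^*)\le(K+R+\gamma N)/c_0$. For large $N$, both bounds are smaller than the finite value $O(x)$, a contradiction. So all minimizers eventually leave every fixed ball, and the estimator breaks down.

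*Step 5: the exceptional set is null.* Fix a sample in general position, and consider the projective maps $\pi_v(x)=x/(1+v'x)$. In projective space, the hyperplanes spanned by the sample have finitely many nonempty intersections. For almost every $v$, no sample point and none of these intersections is contained in the hyperplane that $\pi_v$ sends to infinity. The image sample then has no parallel family.

By Fubini's theorem, there is a $v$ such that $\pi_v$ maps almost every sample to a nonexceptional one. Since $\pi_v$ is a diffeomorphism between open sets of full measure, almost every sample is nonexceptional. □
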